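\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Hf}{\mathbf{H}_f}
\newcommand{\Hg}{\mathbf{H}_{\mathrm{Steps}}}
\newcommand{\Hs}{\mathbf{H}_{\sigma}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{An elementary asymptotic study of stochastic adaptive algorithms\\ in non-convex landscapes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gadat and Gavra showed that a single time-scale family of Adagrad and Rmsprop methods converges almost surely to a critical point of a non-convex function, and that elliptic noise prevents this point from being a hyperbolic trap. This paper gives short proofs of both results and of the accompanying finite-horizon rate. The only probabilistic tools are the Robbins--Siegmund theorem and the strong law for martingales; no limiting differential equation or invariant manifold is needed. Convergence now requires two moments of the noise instead of four, and traps are avoided for mini-batches of any polynomial size. We also show that a local maximum with zero Hessian can attract the algorithm.
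\end{abstract}

\section{Introduction}
\subsection{Adaptive stochastic optimization}

Suppose that a smooth non-convex function $f:\R^d\to\R$ has to be minimized from unbiased noisy evaluations of its gradient. Stochastic gradient descent (SGD) uses one deterministic step-size for all coordinates. Adagrad \cite{DHS} and Rmsprop \cite{TH} rescale each coordinate with the past squared gradients. Two questions then arise about a single run: does it converge, and can its limit be a saddle point or a maximum?

Gadat and Gavra \cite{GG} answer both questions for a parametrization that allows growing mini-batches. For convergence, they tune a three-term Lyapunov function, show that the interpolated process is an asymptotic pseudo-trajectory in the sense of \cite{Ben}, and study its limit set. For traps, they follow \cite{Pem,Ben}: a function measuring the distance to the stable manifold is shown to cross a threshold, and then to stay large with positive probability.

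The closest other work is \cite{BBHS}, which treats related algorithms by the differential equation method and a non-autonomous invariant manifold theorem. Almost sure convergence of other variants is proved in \cite{LO} for bounded noise and Lipschitz $f$, and in \cite{JWW} with stopping times. General results on traps are given in \cite{BD}, and are corrected and extended in \cite{RT}. The recent Lyapunov--Perron approach of \cite{QMMZ} replaces ellipticity by a random initialization.

Our proofs rest on two observations.
\begin{itemize}
\item The value of $f$ and the scaling factor can be studied \emph{one after the other}. The series made convergent by the first study is the error term of the second. A single crossing argument then gives the convergence of the iterates.
\item At a hyperbolic trap, an explicit \emph{indefinite quadratic form} can replace the distance to the stable manifold. If the stable directions receive a small enough weight, both the gradient step and the noise increase the form on average. This drift dominates the variance, so the strong law of large numbers applies.
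\end{itemize}

Several ingredients are classical. The descent step is the usual one for SGD, and it is used with predictable adaptive steps in \cite{LO}. Crossing arguments appear in \cite{BT,Ora,LM}. The concavity of the square root is also exploited in \cite{GG}. Indefinite forms are the standard tool of Lyapunov and Chetaev for deterministic instability \cite{Che}, and Lyapunov function proofs of stochastic non-convergence go back to \cite{NH}. Our contribution is the decoupled argument of Section \ref{sec:crit}, and the combination of the weighted form with Lemma \ref{lem:pos} in Section \ref{sec:min}.

\section{Adaptive algorithms and main results}
\subsection{Definition of the methods}

With all operations taken coordinate by coordinate, the algorithm of \cite{GG} reads
\begin{equation}\label{eq:algo}
\begin{cases}
\theta_{n+1}=\theta_n-\gamma_{n+1}\dfrac{g_{n+1}}{\sqrt{w_n+\eps}},\\[2mm]
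w_{n+1}=w_n+\gamma_{n+1}\big(p_n\,g_{n+1}^{\odot2}-q_nw_n\big),
\end{cases}
\qquad g_{n+1}=\nabla f(\theta_n)+\xi_{n+1}.
\end{equation}
Here $\eps>0$, the starting point $(\theta_0,w_0)\in\R^d\times\R_+^d$ is fixed, and the deterministic gains satisfy $\gamma_n>0$, $p_n\ge0$ and $\gamma_{n+1}q_n\le1$. In particular $w_n\in\R_+^d$ for all $n$.

\subsection{Assumptions and notations}

We write $(\F_n)$ for the filtration of the algorithm, $\E_n=\E[\,\cdot\,|\F_n]$, and $\|\cdot\|$ for the Euclidean norm. The positive constants $c,C$ may change from line to line.

\paragraph{Assumptions on the noise.}
We always have $\xi_{n+1}=\sigma_{n+1}\zeta_{n+1}$ with $\E_n\zeta_{n+1}=0$. The number $\sigma_n^{-2}$ represents the size of the mini-batch.
\begin{itemize}
\item \underline{$\Hs^k$ ($k=2$ or $4$).} $\E_n\|\zeta_{n+1}\|^k\le c_0\,(d+f(\theta_n))^{k/2}$.
\item \underline{$\Hs^\infty$.} $\E_n\|\zeta_{n+1}\|^2\le1$, $\E_n\|\zeta_{n+1}\|^4\le C$, and there is $m>0$ such that $\E_n\langle u,\zeta_{n+1}\rangle^2\ge m$ for every unit vector $u$.
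\end{itemize}
Up to the value of $c_0$, we have $\Hs^\infty\Rightarrow\Hs^4\Rightarrow\Hs^2$. The ellipticity bound is printed in \cite{GG} without the conditioning, but is used conditionally in Section 4.2 there. The conditioning is necessary: otherwise one could start at a maximum and let one coin toss decide whether the noise is switched off forever.

\paragraph{Assumptions $\Hf$.}
\begin{itemize}
\item \underline{$(\Hf-1)$.} $f$ is positive and coercive.
\item \underline{$(\Hf-2)$.} $\nabla f$ is $L$-Lipschitz.
\item \underline{$(\Hf-3)$.} $\|\nabla f\|^2\le c_ff$.
\item \underline{$(\Hf-4)$.} The critical points at any given level of $f$ form a locally finite set.
\end{itemize}

\paragraph{Assumptions on the step-sizes $\Hg$.}
\begin{itemize}
\item \underline{$(\Hg-1)$.} $(p_n)$ is bounded and $q_n\to q_\infty>0$.
\item \underline{$(\Hg-2)$.} $\sigma_n=\sigma_1n^{-s}$ with $\sigma_1>0$ and $s\ge0$.
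\item \underline{$(\Hg-3)$.} $\sum\gamma_n=\infty$, $\sum\gamma_n^2<\infty$ and $\sum p_n\gamma_{n+1}\sigma_{n+1}^2<\infty$.
\end{itemize}
The further conditions $|p_n-p_\infty|=O(n^{-r})$ and $\gamma_{n+1}/p_n\to0$ of \cite{GG} are not needed.

\subsection{Main results}

The three theorems are numbered as in \cite{GG}.

\paragraph{Almost sure convergence to a critical point.}
\begin{theorem}\label{thm:crit}
Under $\Hf$, $\Hg$ and $\Hs^2$, the sequence $(\theta_n,w_n)$ has almost surely a limit $(\theta_\infty,0)$, and $\nabla f(\theta_\infty)=0$.
\end{theorem}
This contains Theorem 1 of \cite{GG}, which assumes $\Hs^4$.

\paragraph{Finite-horizon rate.}
The second result uses the criterion of \cite{GL}. The quantity $\|\sqrt{|\nabla f|}\|^4$ of \cite{GG} is $\|\nabla f\|_1^2$.
\begin{theorem}\label{thm:rate}
Assume $\Hf$ and $\Hs^4$. Let $\tau$ be uniform on $\{1,\dots,N\}$ and independent of the algorithm. Take constant parameters $\gamma,p,q\in(0,1]$ and $\sigma$ such that
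\[
\lambda:=\gamma^2+\gamma(\gamma+p)\sigma^2d\le 3/N,
\]
and set $V_0=f(\theta_0)+\sqrt{\eps+\|w_0\|_1}$. Then, with $C$ depending only on $(L,c_f,c_0,\eps)$,
\[
\E\|\nabla f(\theta_\tau)\|^2\le\frac{CV_0^2}{N\gamma}
\qquad\text{and}\qquad
\E\|\nabla f(\theta_\tau)\|_1^2\le\frac{C\,dV_0^2}{N\gamma}.
\]
\end{theorem}
The four tunings of \cite{GG} satisfy $\lambda\le3/N$. They give the following rates, and the following costs $N\sigma^{-2}$ for reaching $1/(N\gamma)\le\delta$:
\[
\begin{array}{c|ccc|cc}
 &\gamma&p=q&\sigma^2&1/(N\gamma)&\text{cost}\\\hline
i)&d^{-1}N^{-1/2}&N^{-1/2}&1&dN^{-1/2}&d^2\delta^{-2}\\
ii)&N^{-1/2}&1&d^{-1}N^{-1/2}&N^{-1/2}&d\delta^{-3}\\
iii)&(dN)^{-1/2}&(dN)^{-1/2}&1&d^{1/2}N^{-1/2}&d\delta^{-2}\\
iv)&N^{-1/2}&N^{-1/2}&d^{-1}&N^{-1/2}&d\delta^{-2}
\end{array}
\]
As in \cite{GG}, these orders omit the constant attached to the initial condition. For the $\ell^1$ norm this constant grows with $d$, both here and in \cite{GG}, whose Lyapunov function is at least $d\eps$. This cannot be avoided: with no noise, $f=1+\|\theta\|^2/2$, $\eps=1$, $w_0=0$ and $\theta_0=d^{-1/2}(1,\dots,1)$, one has $\|\nabla f(\theta_n)\|_1^2\ge d(1-\gamma)^{2n}$.

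\paragraph{Almost sure convergence to a minimizer.}
We call a critical point $t$ a \emph{trap} in either of the following cases:
\begin{itemize}
\item[(a)] $f$ is twice differentiable at $t$, and $D^2f(t)$ is invertible with a negative eigenvalue;
\item[(b)] $t$ is a local maximum, $f$ is $C^2$ near $t$, and $D^2f(t)\neq0$.
\end{itemize}
\begin{theorem}\label{thm:min}
Assume $\Hf$, $\Hg$ and $\Hs^\infty$, with $\gamma_n=\gamma_1n^{-\beta}$ and $1/2<\beta<1$. Then almost surely $\theta_\infty$ is not a trap. In particular, if $f$ has an invertible Hessian at each critical point, then $\theta_\infty$ is almost surely a local minimizer.
\end{theorem}

Theorem 3 of \cite{GG} is presented there as the avoidance of unstable hyperbolic points, whether saddles or maxima. This is case (a). We do not need its additional conditions
\[
p_\infty=0,\qquad |q_n-q_\infty|=O(p_n),\qquad s\le\tfrac{1-\beta}2,\qquad (1-\beta)\vee(\tfrac\beta2+s)<r<\beta .
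\]
It is asked in \cite{GG} whether the bound on $s$ is necessary. For these traps it is not.

The displayed statement in \cite{GG} says ``local maximum'' without repeating the word hyperbolic. For a $C^2$ function, case (b) covers every local maximum with nonzero Hessian, and Proposition \ref{prop:flat} shows that the conclusion can fail when the Hessian is zero. We make no claim about other points with a singular Hessian. In particular we do not treat degenerate saddles, which invariant manifold methods can reach when $f$ is smoother.

\subsection{Organization of the paper}

Section \ref{sec:crit} derives Theorems \ref{thm:rate} and \ref{thm:crit}, independently of each other, from two one-step inequalities. Section \ref{sec:min} proves Theorem \ref{thm:min}. It ends with the counterexample, which none of the proofs use.

\section{Almost sure convergence to a critical point}\label{sec:crit}

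We use the following two classical results.
\begin{itemize}
\item[(RS)] \cite{RS} Let $X_n,\alpha_n,Y_n,Z_n$ be nonnegative and adapted, with $\E_nX_{n+1}\le(1+\alpha_n)X_n+Y_n-Z_n$ and $\sum(\alpha_n+Y_n)<\infty$ a.s. Then a.s.\ $X_n$ has a finite limit and $\sum Z_n<\infty$.
\item[(LLN)] \cite[\S12.13--12.14]{Wil} Let $M$ be a real martingale with $M_n\in L^2$ for all $n$, and let $\langle M\rangle_n=\sum_{k<n}\E_k(M_{k+1}-M_k)^2$. Then a.s.\ $M_n$ converges on $\{\langle M\rangle_\infty<\infty\}$, and $M_n=o(\langle M\rangle_n)$ on the complement.
\end{itemize}
Since $f$ grows at most quadratically, an induction shows that $\theta_n$ and $g_n$ belong to $L^k$ under $\Hs^k$. This provides all the integrability needed below.

\subsection{Preliminary computations}

Set
\[
G_n=\nabla f(\theta_n),\qquad A_n=\mathrm{diag}(w_n+\eps)^{-1/2},\qquad a_n=\langle G_n,A_nG_n\rangle,\qquad U_n=\sqrt{\eps+\|w_n\|_1}.
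\]
The matrix $A_n$ is $\F_n$-measurable and its eigenvalues lie in $[U_n^{-1},\eps^{-1/2}]$. Hence
\begin{equation}\label{eq:link}
\|G_n\|^2\le U_n\,a_n .
\end{equation}
Our two one-step inequalities are
\begin{align}
f(\theta_{n+1})&\le f(\theta_n)-\gamma_{n+1}\langle G_n,A_ng_{n+1}\rangle+\frac{L}{2\eps}\gamma_{n+1}^2\|g_{n+1}\|^2,\label{eq:f}\\
U_{n+1}&\le U_n+\frac{\gamma_{n+1}}{2U_n}\big(p_n\|g_{n+1}\|^2-q_n\|w_n\|_1\big).\label{eq:U}
\end{align}
The first follows from $(\Hf-2)$. The second is the inequality $2U_n(U_{n+1}-U_n)\le U_{n+1}^2-U_n^2$.

\subsection{Proof of Theorem \ref{thm:rate}}

In this proof $C$ depends only on $(L,c_f,c_0,\eps)$. Let $V_n=f(\theta_n)+U_n\ge\sqrt\eps$. By \eqref{eq:f} and \eqref{eq:U}, we have $0\le V_{n+1}\le V_n+\Delta_n$, where
\[
\Delta_n=-\gamma\langle G_n,A_ng_{n+1}\rangle+\Big(\frac{L\gamma^2}{2\eps}+\frac{\gamma p}{2U_n}\Big)\|g_{n+1}\|^2 .
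\]
The assumptions give $\|G_n\|^2\le CV_n$ and $\E_n\|\xi_{n+1}\|^k\le C(\sigma^2dV_n)^{k/2}$ for $k=2,4$. Using $\E_n\|g_{n+1}\|^2=\|G_n\|^2+\E_n\|\xi_{n+1}\|^2$, \eqref{eq:link} and $p\le1$, we get
\begin{align*}
\E_n\Delta_n&\le-\tfrac12\gamma a_n+C\lambda V_n,\\
\E_n\Delta_n^2&\le C\big[\gamma^2(1+\sigma^2d)+\gamma^2(\gamma+p)^2(1+\sigma^2d)^2\big]V_n^2
\le C\big[\lambda+(2\gamma+\lambda)^2\big]V_n^2\le C\lambda V_n^2 .
\end{align*}
Since $a_nV_n\ge\|G_n\|^2$ by \eqref{eq:link}, squaring yields
\[
\E_nV_{n+1}^2\le(1+C\lambda)V_n^2-\gamma\|G_n\|^2 .
\]
As $\lambda\le3/N$, this first gives $\E V_n^2\le CV_0^2$ for $n\le N$, and then, by summation, $\gamma\sum_{n\le N}\E\|G_n\|^2\le CV_0^2$. We conclude with $\|G_n\|_1^2\le d\|G_n\|^2$. \qed

\subsection{Proof of Theorem \ref{thm:crit}}

All assertions below hold almost surely.

\medskip\noindent\underline{Step 1: the objective.}
We have $\E_n\|g_{n+1}\|^2=\|G_n\|^2+\E_n\|\xi_{n+1}\|^2\le C(1+f(\theta_n))$, so \eqref{eq:f} gives
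\[
\E_nf(\theta_{n+1})\le(1+C\gamma_{n+1}^2)f(\theta_n)+C\gamma_{n+1}^2-\gamma_{n+1}a_n .
\]
By (RS), $f(\theta_n)$ has a finite limit $f_\infty$ and $\sum\gamma_{n+1}a_n<\infty$. Consequently $(\theta_n)$ is bounded and $\sup_n\E_n\|\zeta_{n+1}\|^2<\infty$.

\medskip\noindent\underline{Step 2: the scaling factor.}
By \eqref{eq:U} and \eqref{eq:link},
\[
\E_nU_{n+1}\le U_n+\frac{\gamma_{n+1}p_n}{2}\Big(a_n+\frac{\sigma_{n+1}^2}{\sqrt\eps}\E_n\|\zeta_{n+1}\|^2\Big)-\frac{\gamma_{n+1}q_n\|w_n\|_1}{2U_n}.
\]
The middle term is summable by Step 1 and $\Hg$. We apply (RS) from an index after which $q_n\ge q_\infty/2$. It shows that $U_n$ converges, hence so does $\|w_n\|_1$, and that $\sum\gamma_{n+1}\|w_n\|_1<\infty$. Since $\sum\gamma_n=\infty$, we get $w_n\to0$. Moreover, \eqref{eq:link} now gives
\begin{equation}\label{eq:series}
\sum_n\gamma_{n+1}\|G_n\|^2<\infty .
\end{equation}

\noindent\underline{Step 3: the position.}
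Each coordinate of the martingale $M_n=\sum_{k<n}\gamma_{k+1}A_k\xi_{k+1}$ has a finite bracket, so $M_n$ converges by (LLN). Fix a trajectory. By \eqref{eq:series}, $\liminf\|G_n\|=0$. The bounded sequence $(\theta_n)$ therefore has a cluster point $\theta_\infty$ which is critical, and $f(\theta_\infty)=f_\infty$.

For every small $\rho>0$, $(\Hf-4)$ shows that $\|\nabla f\|+|f-f_\infty|$ has a positive minimum on the shell $K=\{\theta:\rho\le\|\theta-\theta_\infty\|\le2\rho\}$. Hence there is $\delta>0$ such that $\|G_n\|\ge\delta$ whenever $n$ is large and $\theta_n\in K$.

Suppose that $\|\theta_n-\theta_\infty\|>2\rho$ infinitely often. Then there are arbitrarily large $k<\ell$ with $\|\theta_k-\theta_\infty\|<\rho$, $\|\theta_\ell-\theta_\infty\|>2\rho$, and $\theta_j\in K$ for $k<j<\ell$. For these indices,
\[
\rho\le\|\theta_\ell-\theta_k\|\le\|M_\ell-M_k\|+\frac{\gamma_{k+1}\|G_k\|}{\sqrt\eps}+\frac1{\delta\sqrt\eps}\sum_{j>k}\gamma_{j+1}\|G_j\|^2 .
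\]
The right-hand side tends to $0$ as $k\to\infty$, a contradiction. Thus $\theta_n\to\theta_\infty$. \qed

\section{Almost sure convergence to a local minimum}\label{sec:min}

To each trap $t$ we attach a function $\varphi$ that vanishes at $t$. We then show that $\theta_n\to t$ would force $\liminf\varphi(\theta_n)>0$.

\subsection{A test function at unstable equilibria}

\begin{proposition}\label{prop:phi}
Assume $\Hf$ and $\Hs^\infty$, and let $t$ be a trap. There is a function $\varphi:\R^d\to\R$ with Lipschitz gradient, of class $C^2$ near $t$, such that $\varphi(t)=0$ and, near $t$,
\begin{equation}\label{eq:phi}
\|\nabla\varphi\|\le C\|\nabla f\|,\qquad-\langle\nabla\varphi,\nabla f\rangle\ge c\|\nabla f\|^2,\qquad\varphi\ge-C\|\nabla f\|^2 .
\end{equation}
Moreover, $J=D^2\varphi(t)$ satisfies $\E_n\langle\zeta_{n+1},J\zeta_{n+1}\rangle\ge c$ for all $n$.
\end{proposition}

\begin{proof}
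Let $H=D^2f(t)$.

\noindent\underline{$\bullet$ Case (a).} Split $x=x_-+x_+$ along the negative and positive eigenspaces of $H$, and set
\[
\varphi(t+x)=\|x_-\|^2-\frac m2\|x_+\|^2 .
\]
Then $-\langle\nabla\varphi(t+x),Hx\rangle=-2\langle x_-,Hx_-\rangle+m\langle x_+,Hx_+\rangle\ge c\|x\|^2$. Since $\nabla f(t+x)=Hx+o(\|x\|)$ has a norm comparable to $\|x\|$, \eqref{eq:phi} follows. Finally,
\[
\E_n\langle\zeta_{n+1},J\zeta_{n+1}\rangle=2\,\E_n\|(\zeta_{n+1})_-\|^2-m\,\E_n\|(\zeta_{n+1})_+\|^2\ge2m-m=m .
\]

\noindent\underline{$\bullet$ Case (b).} Take $\varphi=f(t)-f$. It is nonnegative near $t$, so \eqref{eq:phi} is immediate. The matrix $J=-H$ is positive semidefinite and nonzero, whence $\E_n\langle\zeta_{n+1},J\zeta_{n+1}\rangle\ge m\operatorname{tr}J>0$.
\end{proof}

\subsection{A preliminary lemma}

Here and in the next subsection, $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$ along a fixed trajectory. We write $x^-=\max(-x,0)$ for real $x$.

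\begin{lemma}\label{lem:pos}
Let $(Q_n)_{n\ge1}$ be adapted and square integrable. Set $\mu_n=\E_n[Q_{n+1}-Q_n]$ and $v_n=\operatorname{Var}(Q_{n+1}|\F_n)$. Let $(b_n)$ be deterministic, positive and nondecreasing. Then $\liminf Q_n>0$ almost surely on the event where the following three conditions hold:
\begin{itemize}
\item[$i)$] $\mu_n>0$ for large $n$, and $\sum b_{n+1}\mu_n=\infty$;
\item[$ii)$] $b_{n+1}v_n=O(\mu_n)$;
\item[$iii)$] $(1-b_n/b_{n+1})\,Q_n^-=o(\mu_n)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let
\[
B_n=\sum_{k=1}^{n-1}b_{k+1}(Q_{k+1}-Q_k),\qquad S_n=\sum_{k=1}^{n-1}b_{k+1}\mu_k .
\]
Then $B-S$ is a martingale with bracket $\sum_{k<n}b_{k+1}^2v_k$. On the event considered, $S_n\to\infty$ by $i)$, and the bracket is $O(S_n)$ by $ii)$. So (LLN) gives $B_n=S_n+o(S_n)$. The rest of the argument is deterministic.

Summation by parts and $iii)$ give
\[
b_nQ_n=b_1Q_1+B_n+\sum_{k=1}^{n-1}(b_{k+1}-b_k)Q_k\ge S_n-o(S_n).
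\]
Hence $Q_n>0$ from some index $n_0$ on. Since $B_k\to\infty$, the minimum of $(B_k)_{k\ge n_0}$ is attained at some index $n$. For every $\ell>n$, a second summation by parts gives
\[
Q_\ell-Q_n=\sum_{k=n+1}^{\ell}\frac{B_k-B_{k-1}}{b_k}
=\frac{B_\ell-B_n}{b_\ell}+\sum_{k=n+1}^{\ell-1}\Big(\frac1{b_k}-\frac1{b_{k+1}}\Big)(B_k-B_n)\ge0 .
\]
Therefore $\liminf_\ell Q_\ell\ge Q_n>0$.
\end{proof}

\subsection{End of the proof of Theorem \ref{thm:min}}

Traps of type (a) are isolated critical points. Traps of type (b) are strict local maxima by $(\Hf-4)$, so each is the only maximizer of $f$ on some rational ball. There are thus countably many traps, and it suffices to prove that $\mathbb P(\theta_n\to t)=0$ for a fixed trap $t$.

We apply Lemma \ref{lem:pos} to
\[
Q_n=\varphi(\theta_n),\qquad b_n=\frac1{\gamma_n\sigma_n^2},
\]
on the event $\{\theta_n\to t\}$. By Theorem \ref{thm:crit}, $A_n\to\eps^{-1/2}I$ almost surely. We abbreviate $\gamma=\gamma_{n+1}$ and $\sigma=\sigma_{n+1}$, and split one iteration as
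\[
\theta_{n+1}=y_n+h_n,\qquad y_n=\theta_n-\gamma A_nG_n,\qquad h_n=-\gamma\sigma A_n\zeta_{n+1}.
\]
The point $y_n$ is $\F_n$-measurable and tends to $t$, and $\E_nh_n=0$.

\medskip\noindent\underline{Step 1: the gradient step.}
By \eqref{eq:phi} and the Lipschitz continuity of $\nabla\varphi$, we have $\|\nabla\varphi(y_n)\|=O(\|G_n\|)$ and, for large $n$,
\[
\varphi(y_n)-\varphi(\theta_n)=-\frac{\gamma}{\sqrt\eps}\langle\nabla\varphi(\theta_n),G_n\rangle+o(\gamma\|G_n\|^2)\ge c\gamma\|G_n\|^2 .
\]

\noindent\underline{Step 2: the noise step.}
Write $\varphi(\theta_{n+1})=\varphi(y_n)+\langle\nabla\varphi(y_n),h_n\rangle+R_n$, so that $|R_n|\le C\|h_n\|^2$. Given $\eta>0$, choose $\rho>0$ such that $\|D^2\varphi-J\|\le\eta$ within distance $2\rho$ of $t$. Once $\|y_n-t\|\le\rho$, distinguishing the cases $\|h_n\|\le\rho$ and $\|h_n\|>\rho$ gives
\[
\big|R_n-\tfrac12\langle h_n,Jh_n\rangle\big|\le\eta\|h_n\|^2+C\rho^{-2}\|h_n\|^4 .
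\]
We have $\E_n\|h_n\|^k\le C(\gamma\sigma)^k$ for $k=2,4$, and $\eta$ is arbitrary. So, by Proposition \ref{prop:phi}, for large $n$,
\[
\E_nR_n=\frac{\gamma^2\sigma^2}{2\eps}\big(\E_n\langle\zeta_{n+1},J\zeta_{n+1}\rangle+o(1)\big)\ge c\gamma^2\sigma^2 .
\]

\noindent\underline{Step 3: conclusion.}
For large $n$, the two previous steps give
\begin{align*}
\mu_n&\ge c\big(\gamma\|G_n\|^2+\gamma^2\sigma^2\big),\\
v_n&\le2\|\nabla\varphi(y_n)\|^2\,\E_n\|h_n\|^2+2\,\E_nR_n^2=O\big(\gamma^2\sigma^2\|G_n\|^2+\gamma^4\sigma^4\big).
\end{align*}
Since $b_{n+1}=1/(\gamma\sigma^2)$, we get $b_{n+1}\mu_n\ge c\gamma_{n+1}$ and $b_{n+1}v_n=O(\mu_n)$. This proves $i)$ and $ii)$. Next, $b_n$ is proportional to $n^{\beta+2s}$, so \eqref{eq:phi} and $\beta<1$ give
\[
(1-b_n/b_{n+1})\,Q_n^-=O(\|G_n\|^2/n)=o(\mu_n),
\]
which is $iii)$. Thus $\liminf Q_n>0$ almost surely on $\{\theta_n\to t\}$. But $Q_n\to\varphi(t)=0$ on this event, which must therefore have probability zero. \qed

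\subsection{Flat local maxima}

We finish by showing that the condition $D^2f(t)\ne0$ cannot be removed from case (b). The example uses the transport created by a state-dependent variance in an oscillating potential \cite{But}. We analyze it with a perturbed test function, in the manner of \cite{Kus}.

\begin{proposition}\label{prop:flat}
Let $d=\eps=1$, $\theta_0=w_0=0$, $\sigma_n=q_n=1$, $p_n=(n+1)^{-1/2}$ and $\gamma_n=n^{-3/5}/8$. There are a $C^2$ function satisfying $\Hf$, with a strict local maximum at $0$, and a noise satisfying $\Hs^\infty$, such that $\mathbb P(\theta_n\to0)>0$.
\end{proposition}
These gains correspond to $(\beta,r,s)=(3/5,1/2,0)$, which lies in the range of \cite[Theorem 3]{GG}.

\begin{proof}
\underline{Step 1: construction.}
On $I=[-\frac14,\frac14]$ let $f(x)=1-|x|^5(2+\sin(1/|x|))$, with $f(0)=1$. On this interval,
\[
f'(x)=x^3\cos(1/x)+O(x^4),\qquad |f'|\le\tfrac12,\qquad f''(x)=O(|x|).
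\]
Extend $f$ to a positive $C^2$ function, quadratic at infinity, with finitely many critical points outside $I$. The critical points accumulate only at the strict local maximum $0$, so $\Hf$ holds.

Let $\zeta_{n+1}=\sqrt{\kappa(\theta_n)}\,e_{n+1}$, where the $e_n$ are independent fair signs, $\kappa(x)=1/(2+\cos(1/x))$ and $\kappa(0)=1$. Then $\Hs^\infty$ holds with $m=1/3$. As long as the path has stayed in $I$, we have $|g_{n+1}|\le2$, so $w_n$ is bounded by a deterministic sequence tending to $0$. The estimates below are uniform over such paths.

\medskip\noindent\underline{Step 2: a test function.}
Let $u(z)=2\cos z+\frac18\cos2z$. It satisfies
\begin{equation}\label{eq:cell}
-\kappa(x)\,u''(1/x)=\cos(1/x)-\kappa(x)/2 .
\end{equation}
Define
\[
\Phi_n(x)=n^8\big(x^{64}-128\,\gamma_n^{-1}x^{70}u(1/x)\big),\qquad\Phi_n(0)=0 .
\]
For $|x|\le2n^{-1/8}$ we have $|x|^5=o(\gamma_n)$, and hence $\Phi_n(x)=n^8x^{64}(1+o(1))$.

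Suppose first that $x=\theta_n$ satisfies $n^{-1/7}\le|x|\le n^{-1/8}$. Put $\gamma=\gamma_{n+1}$ and $\Lambda=64(n+1)^8$. In this range we also have $\gamma=o(x^4)$ and $1/n=o(\gamma x^2)$. Therefore
\[
\Phi_{n+1}'(x)=\Lambda x^{63}(1+o(1)),\qquad\Phi_{n+1}''(x)=2\Lambda\gamma^{-1}x^{66}\big(-u''(1/x)+o(1)\big),
\]
and $\Phi_{n+1}'''=O(\Lambda\gamma^{-1}x^{64})$ within distance $2\gamma$ of $x$. Moreover, $\Phi_{n+1}(x)-\Phi_n(x)=O(n^7x^{64})=o(\Lambda\gamma x^{66})$.

The increment $\theta_{n+1}-x$ is bounded by $2\gamma$. Its conditional mean is $-\gamma x^3(\cos(1/x)+o(1))$, and its conditional second moment is $\gamma^2(\kappa(x)+o(1))$. Taylor's formula and \eqref{eq:cell} give, for large $n$,
\[
\E_n\Phi_{n+1}(\theta_{n+1})-\Phi_n(\theta_n)=\Lambda\gamma x^{66}\big(-\kappa(x)/2+o(1)\big)\le0 .
\]
If instead $|\theta_n|<n^{-1/7}$, the left-hand side is at most $Cn^{8-64/7}=Cn^{-8/7}$.

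\medskip\noindent\underline{Step 3: confinement.}
Take $n_0$ large, and suppose that the path has stayed in $I$ up to time $n_0$, with $|\theta_{n_0}|\le2\gamma_{n_0}$. Let $T=\inf\{n\ge n_0:|\theta_n|>n^{-1/8}\}$. The process $\Phi_{n\wedge T}(\theta_{n\wedge T})$, $n\ge n_0$, is nonnegative, and $\Phi_T(\theta_T)\ge1/2$ when $T<\infty$. By Step 2,
\[
\mathbb P(T<\infty\,|\,\F_{n_0})\le2\Phi_{n_0}(\theta_{n_0})+C\sum_{n\ge n_0}n^{-8/7}<1 .
\]
On $\{T=\infty\}$ we have $\theta_n\to0$.

It remains to reach such a state with positive probability. Consider the path obtained by taking $e_{n+1}=1$ if $\theta_n\ge0$ and $e_{n+1}=-1$ otherwise. Since $|f'|\le1/2<1/\sqrt3$ on $I$, each step from a nonzero point is directed towards $0$, and every step has a length between $c\gamma_{n+1}$ and $2\gamma_{n+1}\le1/4$. This path stays in $I$ and, because $\sum\gamma_n=\infty$, reaches or crosses $0$ infinitely often. Hence it satisfies $|\theta_{n_0}|\le2\gamma_{n_0}$ for arbitrarily large $n_0$, and its first $n_0$ steps have probability $2^{-n_0}>0$.
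\end{proof}

\end{document}
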